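# The Cost of Preserving the Interconnection Graph in Symbolic Models for Networks of Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much larger a network of symbolic models must be than a monolithic approximately bisimilar model of the same discrete-time network. State sets are bounded and invariant, and the precision may deteriorate by a factor that depends only on the interconnection graph. If each local model may read all models upstream of it, the worst case obeys a dichotomy. When no two mutually unreachable subsystems have a common ancestor, a monolithic model with $m$ states yields local models with at most $m^2$ states. On every other graph no computable function of $m$ suffices, even for incrementally stable subsystems of fixed dimension that satisfy a small gain condition. If couplings are two-way and local models may read only their neighbours, a computable bound exists on trees and, more generally, on dually chordal graphs. None exists on any connected graph of Gromov hyperbolicity greater than 5, such as a ring of 24 subsystems.

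## 1. Introduction

A symbolic model replaces a control system by a finite system on which verification and synthesis can be automated [1]. Incrementally stable systems with bounded state sets have approximately bisimilar symbolic models of every precision [2, 3]. Since these models grow quickly with the dimension, networks are usually abstracted one subsystem at a time. Tazaki and Imura [4] did this for interconnected linear systems. Pola, Pepe and Di Benedetto [5] treated nonlinear incrementally input-to-state stable ($\delta$-ISS) subsystems under a small gain condition, and chose the quantization along the acyclic graph of strongly connected components. Later work covers other small gain conditions [6], dissipativity [7], infinite networks [8] and approximate composition [9].

The first advantage claimed in [5] is that the symbolic network keeps the topology of the original one. In this paper we ask what that costs: *if a network has a small symbolic model, does it have a small one with the same topology?* We consider two meanings of "same topology". In an *edge-preserving* model each local model reads only its in-neighbours, as in [5]. In an *order-preserving* model it may read all its ancestors, which leaves the strongly connected components and their order unchanged.

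Suppose that the state set is invariant and that a monolithic model has $m$ states and precision $\varepsilon$. A *fork* is a pair of mutually unreachable vertices with a common ancestor. We prove the following.

- Without a fork, there is an order-preserving model with at most $m^2$ states per subsystem. Its precision is $(2h+1)\varepsilon$, where $h$ is the height of the graph of components (Theorem 3.2).
- On a tree with two-way couplings, or any dually chordal graph, there is an edge-preserving model of precision $3\varepsilon$ whose size is bounded by a tower of exponentials in $m$ (Theorem 3.3).
- With a fork, the size of order-preserving models has no computable bound in $m$, whatever constant factor is lost in precision. The same holds for edge-preserving models on connected two-way graphs of hyperbolicity greater than 5 (Theorem 3.9).

The last item is a worst-case statement. Its examples satisfy the stability hypotheses of [5] and have fixed dimension, but their Lipschitz constants and state sets are not uniformly bounded. It applies to every choice of local models, whether or not they come from grids. As in [5], bisimulation does not require matched transitions to carry the same input.

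The papers [4]–[9] give sufficient conditions for particular constructions and do not compare them with the best monolithic model. The lower bounds of [10] concern abstractions of autonomous systems with no structural constraint. In automata theory, distributing a global system over components that synchronize on shared actions is studied in [11, 12], and a quadratic construction for acyclic architectures is given in [13]. Distributed synthesis from temporal specifications is undecidable exactly for architectures with an *information fork* [14, 15]. That criterion differs from ours: two unconnected processes with independent inputs are undecidable there and cost nothing here.

The closest precedent for our negative result is in modal logic, where a formula can have a finite model but no finite model on a product frame [16]. Our proof combines the undecidability of periodic tiling [17] with fooling sets from communication complexity [18]. The lookup tables in Theorem 3.3 resemble the prescriptions used in decentralized control [19]. To our knowledge, the question above has not been studied before.

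## 2. Networks of Control Systems

We consider a network $\Sigma$ of subsystems

$$
\Sigma_i:\quad x_i(t+1)=f_i(x_1(t),\dots,x_N(t),u_i(t)),\qquad x_i(t)\in\mathcal X_i,\quad u_i(t)\in\mathcal U_i,\quad i\in[1;N].
$$

As in [5], the $f_i$ are locally Lipschitz and vanish at the origin, and $\mathcal X_i,\mathcal U_i$ are bounded convex subsets of Euclidean spaces with nonempty interior. We also assume that $\mathcal X=\prod_i\mathcal X_i$ is invariant. The graph $\mathcal G=(\mathcal V,\mathcal E)$ of $\Sigma$ has $\mathcal V=[1;N]$, with an edge $(j,i)$, $j\ne i$, when $f_i$ depends on $x_j$. The Appendix recalls systems and approximate bisimulation.

**Definition 2.1.** A *monolithic model* of precision $\varepsilon$ is a finite system that is $\varepsilon$-bisimilar to $\Sigma$.

A *network model* of precision $\varepsilon$ consists of finite sets $Q_i$, output maps $H_i:Q_i\to\mathcal X_i$, and nonempty successor sets $F_i(q)\subseteq Q_i$ for $q\in\prod_jQ_j$, whose composition is $\varepsilon$-bisimilar to $\Sigma$. Its *size* is $\max_i|Q_i|$. It is

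- *edge-preserving* if $F_i(q)$ depends only on $q_i$ and on the $q_j$ with $(j,i)\in\mathcal E$;
- *order-preserving* if $F_i(q)$ depends only on $q_i$ and on the $q_j$ such that $\mathcal G$ has a path from $j$ to $i$.

The models of [5] are edge-preserving, and every edge-preserving model is order-preserving. Our upper bounds need no stability. Our counterexamples satisfy the following assumption.

**(A)** There are norms $|\cdot|_i\ge\|\cdot\|$, a constant $\Gamma_0$, and a nonnegative matrix $\Gamma$ with zero diagonal and spectral radius less than $1/2$, such that for all arguments

$$
|f_i(x,u_i)-f_i(x',u_i')|_i\le\tfrac12|x_i-x_i'|_i+\sum_{j\ne i}\Gamma_{ij}\|x_j-x_j'\|+\Gamma_0\|u_i-u_i'\|.
$$

Under (A), $V_i=|x_i-x_i'|_i$ is a $\delta$-ISS Lyapunov function with linear gains. Assumptions (A1), (A2) and the small gain condition of [5] then hold.

**Definition 2.2.** Edge preservation (order preservation) has *computable cost* on $\mathcal G$ if there are $K\ge1$ and a computable $\Phi:\mathbb N\to\mathbb N$ with the following property. Whenever a network with graph $\mathcal G$ satisfies (A) and has a monolithic model with $m$ states and precision $\varepsilon$, it has an edge-preserving (order-preserving) model of size at most $\Phi(m)$ and precision $K\varepsilon$.

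## 3. Results

Let $\mathrm{An}(i)$ be the set of vertices with a path to $i$, including $i$. A *fork* is a pair $i,j$ with $i\notin\mathrm{An}(j)$, $j\notin\mathrm{An}(i)$ and $\mathrm{An}(i)\cap\mathrm{An}(j)\ne\varnothing$. The *height* of $\mathcal G$ is the largest number of strongly connected components met by a path.

We call $\mathcal G$ *symmetric* if all its edges are two-way, and then treat it as undirected. A symmetric graph is *dually chordal* if it has a spanning tree in which every closed neighbourhood $\mathcal N_i=\{i\}\cup\{j:(j,i)\in\mathcal E\}$ is connected [20]. Trees are examples. For a connected symmetric graph with distance $d$, the Gromov hyperbolicity is

$$
\mathrm{hyp}(\mathcal G)=\tfrac12\max_{o_1,\dots,o_4\in\mathcal V}\big(d_{13}+d_{24}-\max\{d_{12}+d_{34},\,d_{14}+d_{23}\}\big),\qquad d_{kl}=d(o_k,o_l).
$$

Sections 3.1 and 3.2 give the upper bounds. Section 3.3 constructs networks with small monolithic models, and Section 3.4 shows that their network models are large.

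### 3.1. Symbolic models for networks without forks

Call $J\subseteq\mathcal V$ *closed* if no edge enters it from outside. The subsystems in $J$ then form a network $\Sigma_J$. A monolithic model of $\Sigma$ gives one of $\Sigma_J$ with the same states and precision: project the outputs and the bisimulation relation onto the coordinates in $J$.

**Proposition 3.1.** *Let $\Sigma$ have a monolithic model with $m$ states and precision $\varepsilon$. Let $J\ne\mathcal V$ be closed, and let $\Sigma_J$ have a network model of precision $\varepsilon'\ge\varepsilon$. This model extends to a network model of $\Sigma$ of precision $\varepsilon'+2\varepsilon$ by adding, for each $i\notin J$, a local model with $m^2$ states that may read all local states.*

For $J=\varnothing$ we use the trivial one-state model and $\varepsilon'=\varepsilon$.

*Proof.* Let $M=(Q,F,H)$ be the monolithic model, with relation $\mathcal R$, and let $\mathcal R_J$ be the relation for the model of $\Sigma_J$. Put $I=\mathcal V\setminus J$ and fix $i_0\in I$. A state of $i\in I$ is a pair $(q_i^-,q_i)\in Q^2$. Its output is $H(q_i)_i$, the $i$-th block of $H(q_i)$.

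Consider a global state $\zeta=(z,(q_i^-,q_i)_{i\in I})$, where $z$ is the state of the model of $\Sigma_J$. Say that $q\in Q$ *fits* $\zeta$ if some $x\in\mathcal X$ satisfies

$$
(x,q)\in\mathcal R,\qquad (x_J,z)\in\mathcal R_J,\qquad \|x_i-H(q_i)_i\|\le\varepsilon\quad(i\in I).\tag{3.1}
$$

Some $q$ always fits: take $x_J$ related to $z$, set $x_i=H(q_i)_i$ for $i\in I$, and take $q$ related to $x$. Define $D(\zeta)$ to be $q_{i_0}$ if it fits. Otherwise let $D(\zeta)$ be a fitting element of $F(q_{i_0}^-)$ if there is one, and any fitting state if there is none. Give each $i\in I$ the successor set $\{D(\zeta)\}\times F(D(\zeta))$.

Let $q=D(\zeta)$ and let $x$ satisfy (3.1). We show that $D$ maps the successors of $\zeta$ onto $F(q)$.

Take a successor $\zeta^+=(z^+,(q,q_i^+)_{i\in I})$. Choose inputs $u_J$ that match $z\to z^+$ from $x_J$. For each $i\in I$ separately, match $q\to q_i^+$ from $x$ and keep only the $i$-th input $u_i$. Together these inputs give a successor $x^+$ of $x$, which is related to some $q^+\in F(q)$. The state $x^+$ shows that $q^+$ fits $\zeta^+$. Hence $D(\zeta^+)\in F(q)$.

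Conversely, let $q^+\in F(q)$. Match it by $x\to x^+$, match $x_J\to x_J^+$ by $z\to z^+$, and let every $i\in I$ move to $(q,q^+)$. Then $q^+$ fits, so $D(\zeta^+)=q^+$.

The map $D$ is onto $Q$: given $q$, take $x$ related to $q$, take $z$ related to $x_J$, and set all $q_i=q$. By (3.1), the outputs of $\zeta$ and $D(\zeta)$ differ by at most $\varepsilon'+\varepsilon$. Facts (B1) and (B2) of the Appendix complete the proof. ∎

**Theorem 3.2.** *Let $\mathcal G$ have no fork and have height $h$. If $\Sigma$ has a monolithic model with $m$ states and precision $\varepsilon$, then it has an order-preserving model of size at most $m^2$ and precision $(2h+1)\varepsilon$.*

*Proof.* We use induction on $N$. Call a strongly connected component a *leaf* if no edge leaves it.

Suppose there are several leaves. Their ancestor sets are closed and cover $\mathcal V$, and they are pairwise disjoint because there is no fork. So $\Sigma$ splits into smaller independent networks, and we take the product of their models.

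Suppose there is a single leaf $I$. Then $J=\mathcal V\setminus I$ is closed, has no fork, and has height $h-1$. So $\Sigma_J$ has an order-preserving model of size at most $m^2$ and precision $(2h-1)\varepsilon$. Since $\mathrm{An}(i)=\mathcal V$ for $i\in I$, the extension given by Proposition 3.1 is order-preserving. ∎

### 3.2. Symbolic models for tree-like networks

**Theorem 3.3.** *Let $\mathcal G$ be symmetric and dually chordal. If $\Sigma$ has a monolithic model with $m$ states and precision $\varepsilon$, then it has an edge-preserving model of precision $3\varepsilon$ and size at most $2^{m\bar n_N}$, where $\bar n_1=1$ and $\bar n_{l+1}=m\,\bar n_l^2\,2^{N\bar n_l^2}$.*

*Proof.* Let $M$ be the monolithic model and $\mathcal T$ the spanning tree. We maintain a subtree $U$ of $\mathcal T$ and an edge-preserving network $(X_i,F_i,H_i)$ such that:

- its composition is $2\varepsilon$-bisimilar to $M$;
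- each $H_i$ takes at most $m$ values;
- $X_i$ is finite for $i\notin U$.

Put $n=\prod_{i\notin U}|X_i|$. We start with $U=\mathcal V$, $X_i=\mathcal X_i$ and $F_i(x)=f_i(x,\mathcal U_i)$. We let $H_i(x_i)$ be a point nearest to $x_i$ among the $i$-th blocks of the outputs of $M$. It is within $\varepsilon$ of $x_i$, so the three conditions hold.

*Removing a leaf.* Let $j$ be a leaf of $U$, and let $k$ be its neighbour in that subtree. For $i\in\mathcal N_j$, the set $\mathcal N_i\cap U$ is a subtree containing $j$. It therefore contains $k$ or equals $\{j\}$. Let $I$ be the set of $i\in\mathcal N_j$ of the second kind. Since $i\in\mathcal N_i$ and $k\in\mathcal N_j$, we have $I\cap U=\varnothing$. By symmetry of $\mathcal G$,

$$
\mathcal N_j\cap U\subseteq\mathcal N_k.\tag{3.2}
$$

Define $e(x_j)=\big(H_j(x_j),(F_i(x_j,\cdot))_{i\in I}\big)$. The remaining arguments of these $F_i$ lie outside $U$, so the range $E$ of $e$ has at most $m2^{Nn^2}$ elements. Write $F_j=F_j(y,z)$, where $y$ lists the states in $\mathcal N_j\cap U$ and $z\in Z=\prod_{i\in\mathcal N_j\setminus U}X_i$. A *table* is a map $\theta:E\times Z\to X_j$ with $e(\theta(c,z))=c$ for all $c,z$.

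Replace the state of $j$ by a pair $(c,z^-)\in E\times Z$, and the state of $k$ by a pair $(x_k,\theta)$. Let $D$ recover an old global state $x$ by setting $x_j=\theta(c,z^-)$. The outputs are those of $x$; the output of $j$ can be read from $c$. With $y,z$ taken from $x$, the transitions are as follows.

- Vertex $j$ moves to any $(c^+,z)$ with $c^+\in e(F_j(y,z))$.
- Vertex $k$ moves to any $(x_k^+,\theta^+)$ such that $x_k^+\in F_k(x)$, and $\theta^+(c',z')\in F_j(y,z')$ for all $z'\in Z$ and $c'\in e(F_j(y,z'))$.
- Every other vertex $i$ moves within $F_i(x)$.

These rules are edge-preserving. A vertex of $I$ needs only $c$ from $j$. Every other vertex of $\mathcal N_j$ reads both $j$ and $k$, so it knows $x_j$. Vertex $k$ knows $y$ by (3.2).

The map $D$ is onto and sends successors to successors. Every $x_j^+\in F_j(y,z)$ is obtained by choosing $c^+=e(x_j^+)$ and $\theta^+(c^+,z)=x_j^+$. By (B2), the new network is $0$-bisimilar to the old one. We remove $j$ from $U$, and $n$ grows to at most $mn^22^{Nn^2}$.

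*The last vertex.* After $N-1$ removals, $U=\{k\}$ and $n\le\bar n_N$. Let $\mathcal R$ be the relation with $M$, and let $z$ now list the states of all vertices other than $k$. Call two states of $k$ equivalent if they have the same set $\{(z,q):((x_k,z),q)\in\mathcal R\}$. There are at most $2^{mn}$ classes.

Keep one representative of each class, and redirect each transition of $k$ to the representative of its target. Redirection does not change the related states of $M$. So the restriction of $\mathcal R$ is still a $2\varepsilon$-bisimulation, total on both sides. By (B1), the resulting network is $3\varepsilon$-bisimilar to $\Sigma$. ∎

Neither theorem requires $f_i$ actually to depend on all its in-neighbours. Both remain true when $\mathcal G$ is any graph containing the graph of $\Sigma$.

### 3.3. Networks with small monolithic models

The construction uses four *sources* $A,B,C,C'$ and four *observers* $PR$, where $P\in\{A,B\}$ and $R\in\{C,C'\}$. A *layout* in $\mathcal G$ assigns a vertex $v_P$ to each source $P$. To each observer $PR$ it assigns a vertex $o_{PR}$, an integer $r_{PR}\ge1$, and paths of length at most $r_{PR}$ from $v_P$ and from $v_R$ to $o_{PR}$. The union of the eight paths must be acyclic. Vertices may coincide, and paths may have length zero.

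We also need a partition of $\mathcal V$ into *zones* $Z_A,Z_B,Z_C,Z_{C'}$. We choose the layout and the zones in two cases.

**Case F: $\mathcal G$ has a fork $v_A,v_B$.** Let $v_C=v_{C'}$ be a common ancestor. Put $o_{PR}=v_P$ and $r_{PR}=N$, and use a tree of shortest paths from $v_C$. Set $Z_A=\mathrm{An}(v_A)\setminus\mathrm{An}(v_B)$ and $Z_B=\mathrm{An}(v_B)\setminus\mathrm{An}(v_A)$. All other vertices go to $Z_C$, and $Z_{C'}=\varnothing$.

**Case H: $\mathcal G$ is connected and symmetric, and $\mathrm{hyp}(\mathcal G)>5$.** Here we use the next proposition.

**Proposition 3.4.** *In Case H there are a layout and zones with two properties. For each source $P$, the ball of radius $2$ about $v_P$ lies in $Z_P$. For each observer $PR$, the ball of radius $r_{PR}+2$ about $o_{PR}$ lies in $Z_P\cup Z_R$.*

*Proof.* Take $o_1,\dots,o_4$, indexed modulo 4, with

$$
\max\{d_{12}+d_{34},\,d_{14}+d_{23}\}\le d_{13}+d_{24}-11.
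$$

Set $r_1=0$, $r_2=d_{12}$, $r_4=d_{14}$ and $r_3=\max\{d_{23}-d_{12},d_{34}-d_{14}\}$. Their sum is the left-hand side above. Add an integer to $r_1,r_3$ and subtract it from $r_2,r_4$, so that $r_1+r_3\in\{d_{13}-6,d_{13}-5\}$. Then for all $k$

$$
r_k+r_{k+1}\ge d_{k,k+1},\qquad r_k+r_{k+2}\le d_{k,k+2}-5.\tag{3.3}
$$

By (3.3) and the triangle inequality, $2r_k\ge d_{k-1,k}+d_{k,k+1}-r_{k-1}-r_{k+1}\ge5$. Also $r_{k\pm1}<r_k+d_{k,k\pm1}$, since otherwise $r_{k-1}+r_{k+1}\ge d_{k-1,k+1}$.

Put $\phi_k(v)=r_k-d(v,o_k)$, so that $\phi_k+\phi_{k+2}\le-5$. Let $\psi_k=\phi_k$ for odd $k$ and $\psi_k=\phi_k+\frac12$ for even $k$. Along a geodesic from $o_k$ to $o_{k+1}$, the difference $\psi_k-\psi_{k+1}$ falls from a positive to a negative half-integer in steps of 2. It therefore equals $\pm\frac12$ at some vertex $v_k$. At $v_k$ the integers $\phi_k,\phi_{k+1}$ differ by at most 1 and have a nonnegative sum. Both are thus nonnegative, and the other two $\phi_l$ are at most $-5$.

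Use the two parts of this geodesic as the paths from $v_k$ to $o_k$ and to $o_{k+1}$. At each step towards $o_k$, the value $\psi_k$ rises by 1, $\psi_{k+1}$ falls by 1, and the other two rise by at most 1. So $\max_l\psi_l$ strictly increases. The same holds towards $o_{k+1}$, so the union of the paths is acyclic.

For any vertex $v$, the set $\{l:\phi_l(v)\ge-2\}$ contains no two opposite indices. It is therefore contained in some $\{k,k+1\}$, and we put $v$ in the zone of $v_k$. If $d(v,v_k)\le2$, this set is exactly $\{k,k+1\}$. Finally, name $o_1,\dots,o_4$ as $o_{AC},o_{BC},o_{BC'},o_{AC'}$, and $v_1,\dots,v_4$ as $v_C,v_B,v_{C'},v_A$. ∎

A *tile system* is a set $[1;\kappa]$ with two binary relations $\mathcal C_1,\mathcal C_2$. A *tiling of period $p$* is a map $\tau:\mathbb Z_p^2\to[1;\kappa]$ with $(\tau(\omega),\tau(\omega+e_j))\in\mathcal C_j$ for all $\omega$ and $j=1,2$. Gurevich and Koryakov [17] proved that it is undecidable whether a given tile system has a tiling of some period.

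Fix $\varepsilon\in(0,1/4]$, a tile system whose least period is $p\ge2$, and a tiling $\tau$ of $\Omega=\mathbb Z_p^2$. We now define a network $\Sigma^\tau$.

*Coding.* A *label* is a pair consisting of a *name* in $\Omega$ and a permutation of $\Omega$. Divide $[0,\varepsilon)$ into equal half-open intervals, one for each label. A real number $z$ has the label of its interval. Its *amplitude* $\rho(z)$ is given by the tent function that is 0 at the endpoints of the interval and 1 at its midpoint. Outside $[0,\varepsilon)$ the amplitude is 0 and the label is a fixed one. Every label occurs with every amplitude in $[0,1]$. Put

$$
\chi(z_1,\dots,z_l)=\min\{1,2\rho(z_1),\dots,2\rho(z_l)\}.
$$

The product of $\chi$ with any real function of the labels of $z_1,\dots,z_l$ is piecewise affine and globally Lipschitz, because $\chi$ vanishes wherever a label changes.

*Registers.* Each source $P$ has an input $u_P\in[0,\varepsilon]$ and a register at $v_P$ with $z_P^+=u_P$. Write $\alpha_t,\beta_t,\gamma_t,\gamma'_t$ for the names in $z_A(t),z_B(t),z_C(t),z_{C'}(t)$, and $s_t$ for the permutation in $z_C(t)$.

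Along each path of the layout from a source $P$ to an observer with integer $r$, place a delay line $z^0=z_P$, $(z^j)^+=z^{j-1}$ for $j\in[1;r]$. The register $z^j$ sits $j$ steps along the path, or at its end if the path is shorter. All registers range over $[0,\varepsilon]$.

*Displays.* There are ten further coordinates, each ranging over $[0,25\kappa]$.

- Each source $P$ displays its amplitude at $v_P$, by $y_P^+=\rho(u_P)$.
- Each $P\in\{A,B\}$ displays a *flag* at $v_P$, by $\bar y_P^+=\chi(z_P,u_P)\,[z_P\text{ and }u_P\text{ have the same name}]$.
- Each observer $PR$ updates a display at $o_{PR}$ from the last two registers of its two delay lines, so that for $t\ge1$

$$
y_{PR}(t+r_{PR})=\chi\big(z_P(t-1),z_P(t),z_R(t-1),z_R(t)\big)\,c_{PR}(t).\tag{3.4}
$$

The *codes* $c_{PR}(t)$ are defined as follows. For $\omega\in\Omega$, let $\langle\omega\rangle=\omega$ if $\omega\in\{0,1\}^2$, and $\langle\omega\rangle=*$ otherwise. With $s=s_{t-1}$,

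$$
c_{AC}(t)=\big(\tau(s\alpha_{t-1}),\ \langle s\alpha_t-s\alpha_{t-1}\rangle,\ \langle s\alpha_{t-1}-s\gamma_t\rangle\big),\qquad c_{AC'}(t)=[\alpha_{t-1}=\gamma'_t].
$$

The triples are numbered by the integers in $[1;25\kappa]$. The codes $c_{BC},c_{BC'}$ are the same with $\beta$ in place of $\alpha$.

Finally, each vertex has a coordinate $\eta_i\in[0,\varepsilon]$ with $\eta_i^+=\mu\sum_{(j,i)\in\mathcal E}\eta_j$, where $0<\mu\le1/N$. Its only role is to make the graph exactly $\mathcal G$. Vertices without a source receive an unused input.

**Proposition 3.5.** *For small $\mu$, the network $\Sigma^\tau$ satisfies all assumptions of Section 2, including (A). Its dimensions depend only on $\mathcal G$. It has a monolithic model of precision $\varepsilon$ with at most $m(\kappa)$ states, where $m(\cdot)$ is a computable function that depends only on $\mathcal G$ and $\varepsilon$.*

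*Proof.* The dynamics are globally Lipschitz, vanish at the origin, and leave the box $\mathcal X$ invariant. The number of coordinates is fixed by the layout.

Let $L$ be a Lipschitz constant for every register and display update in each argument. The dependence relation among these coordinates is acyclic. So we can give each of them a weight $\lambda\ge1$ that is at least $2L$ times the total weight of the coordinates reading it. Give each $\eta_i$ weight 1, and let $|\cdot|_i$ be the weighted $\ell^1$ norm at vertex $i$.

The inequality in (A) then holds with $\Gamma=\Gamma'+\mu\Gamma''$, where $\Gamma',\Gamma''$ do not depend on $\mu$ and $\Gamma'$ is supported on the edges of the layout. Since $\Gamma'$ is nilpotent, (A) holds for small $\mu$.

Put $n=50\kappa\lceil1/\varepsilon\rceil$. Define a finite system $\hat S$ with the same update rules as $\Sigma^\tau$ but without the $\eta_i$. Its registers and inputs are pairs of a label and an amplitude in $\{0,1/n,\dots,1\}$. Its displays lie in $Y=\{0,1/n,\dots,25\kappa\}$. Its output consists of the displays, with all other coordinates zero.

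Relate a state of $\Sigma^\tau$ to one of $\hat S$ if their labels agree, their amplitudes differ by at most $1/n$, and their displays differ by at most $\varepsilon$. Match inputs in the same way. The next displays then differ by at most $50\kappa/n\le\varepsilon$. Hence the two systems are $\varepsilon$-bisimilar.

It remains to reduce $\hat S$. The *signature* of a state, taken at time 0, consists of:

1. its ten displays;
2. the values $y_{PR}(1),\dots,y_{PR}(r_{PR})$, which the delay lines already determine;
3. the set $\mathcal O$ of all *outcomes* of the first input.

An outcome lists the six source displays at time 1, the four values $y_{PR}(r_{PR}+1)$, and the bit $[\alpha_1=\beta_1]$. It does not depend on $s_1$. The set $\mathcal O$ depends only on the amplitudes of the four source registers and on $(\alpha_0,\beta_0,s_0)$. It is unchanged when this triple is replaced by $(\pi\alpha_0,\pi\beta_0,s_0\pi^{-1})$ for a permutation $\pi$ of $\Omega$, as one sees by applying $\pi$ to the input names.

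Take two states with the same signature and an input for the first. Choose an input for the second with the same outcome, and mark its data by tildes. Since $[\alpha_1=\beta_1]=[\tilde\alpha_1=\tilde\beta_1]$, some permutation $\pi$ maps $(\alpha_1,\beta_1)$ to $(\tilde\alpha_1,\tilde\beta_1)$. Change $\tilde s_1$ to $s_1\pi^{-1}$, which keeps the outcome. The two successors now have the same signature.

Equality of signatures is therefore an exact bisimulation. The quotient of $\hat S$ by it has at most $m(\kappa)=|Y|^{10+\sum r_{PR}}\,2^{2|Y|^{10}}$ states. ∎

### 3.4. Networks of symbolic models for $\Sigma^\tau$

The monolithic model only records how the two current names are related. We show that a network model must store names, and that the stored names form a tiled torus.

Fix a network model of $\Sigma^\tau$ of precision $1/4$, with relation $\mathcal R$. Assume it is order-preserving in Case F and edge-preserving in Case H.

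*Words and partners.* Order each $Q_i$. A *letter* $w\in\prod_iQ_i$ moves a state $q$ to $q^+$, where $q_i^+=w_i$ if $w_i\in F_i(q)$, and $q_i^+=\min F_i(q)$ otherwise. Every transition arises in this way. A base state $q(0)$ and a word of length $t$ determine a run $q(0),\dots,q(t)$. We write the word as $(a,b,\sigma)$, its restrictions to $Z_A$, $Z_B$ and $Z_C\cup Z_{C'}$. Words that are compared or combined have the same base state and length.

A *partner* of a word is a trajectory $x(0),\dots,x(t)$ of $\Sigma^\tau$ with $(x(j),q(j))\in\mathcal R$ for all $j$. Bisimulation gives two properties.

- **(P1)** Every word has a partner. Every partner of a word extends to a partner of any extension of the word.
- **(P2)** Every one-step continuation of a partner is a partner of some one-letter extension of the word.

A word is *active* if the four amplitude outputs of the model are at least $3/4$ at times $1,\dots,t$. Its partners then have source amplitudes at least $1/2$ at those times. We always apply (P2) with input amplitudes 1, so it extends active words to active words.

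For an active word of length $t\ge2$, the factors $\chi$ in the flags and in (3.4) equal 1 at time $t$. The flags and codes of time $t$ are thus displayed as integers. By (P1) they can be recovered by extending the word arbitrarily and rounding the outputs of the model. So they are the same for all partners, and we call them the flags and codes *of the word*.

*Locality.* The following facts hold for words of any length in Case F, and of length at most 3 in Case H. We only consider those $\sigma$ that occur in an active word.

- **(L1)** For fixed $\sigma$, the pairs $(a,b)$ giving active words form a product $\mathcal A_\sigma\times\mathcal B_\sigma$. The flag of $A$ and the codes $c_{AR}$ do not depend on $b$. The flag of $B$ and the codes $c_{BR}$ do not depend on $a$.
- **(L2)** In Case H, activity is a separate condition on each of the four zones. The flag of $P$ depends only on the restriction to $Z_P$, and $c_{PR}$ depends only on the restriction to $Z_P\cup Z_R$.
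- **(L3)** If $\sigma^+$ extends $\sigma$ by one letter, every $a\in\mathcal A_\sigma$ has a *resting* extension in $\mathcal A_{\sigma^+}$, meaning one with flag 1. The same holds for every $b\in\mathcal B_\sigma$.

In Case F, (L1) holds because the state of a vertex depends only on letters at its ancestors. In Case H, the state of a vertex at time $j$ depends only on letters within distance $j-1$, so (L1) and (L2) follow from Proposition 3.4. For (L3), apply (P2) with both names unchanged, and then replace the third component by $\sigma^+$. This does not alter the last states of $v_A$ and $v_B$, which do not depend on the last letters of other vertices.

**Proposition 3.6.** *Consider active words of length $t\ge1$, with $t\le2$ in Case H.*

1. *Either all partners of $(a,b,\sigma)$ have $\alpha_t=\beta_t$, or none does. In the first case write $a\sim b$.*
2. *For fixed $\sigma$, every connected component of the bipartite graph $\sim$ is complete bipartite.*
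3. *In Case H, the relation $\sim$ does not depend on $\sigma$.*

*Proof.* The four codes of time $t+1$ determine the *test bits* $[\alpha_t=\gamma_{t+1}]$, $[\beta_t=\gamma_{t+1}]$, $[\alpha_t=\gamma'_{t+1}]$ and $[\beta_t=\gamma'_{t+1}]$.

(1) Suppose some partner has $\alpha_t\ne\beta_t$. Continue it with $\gamma_{t+1}=\gamma'_{t+1}=\alpha_t$. By (P2) we get a *separating* extension: its test bits are 1 for $A$ and 0 for $B$. By (P1) every partner extends to a partner of this extension, and so has $\alpha_t\ne\beta_t$.

(2) It suffices to exclude $a\sim b$, $a'\sim b$, $a'\sim b'$, $a\not\sim b'$. Take a separating extension of $(a,b',\sigma)$, and extend $a'$ and $b$ by (L3). By (L1), each of the four extended words has its own test bit for $C$. The three relations force these four bits to be equal. This contradicts separation.

(3) Suppose $a\not\sim b$ under $\sigma$, and let $(a,b,\tilde\sigma)$ be active. Take a separating extension of $(a,b,\sigma)$ and any active extension of $(a,b,\tilde\sigma)$. Replace the $Z_C$ part of the first by that of the second. By (L2) the result is active and has the same test bits for $C'$, so still $a\not\sim b$. Now repeat the argument with $C$ and $C'$ exchanged. ∎

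A *fooling set of size $\nu$* consists of a base state, a word $\sigma$, and words $a_1,\dots,a_\nu\in\mathcal A_\sigma$ and $b_1,\dots,b_\nu\in\mathcal B_\sigma$ such that $a_k\sim b_l$ if and only if $k=l$. Their common length $t$ is any positive integer in Case F, and is 1 in Case H. A fooling set of size 1 exists by (P2).

**Proposition 3.7.** *Every fooling set has $\nu\le\prod_{i\in Z_A}|Q_i|$. For a fooling set of maximum size there are maps $g_1,g_2:[1;\nu]\to[1;\nu]$ such that every partner of $(a_k,b_{g_j(k)},\sigma)$ satisfies*

$$
s_t\beta_t=s_t\alpha_t+e_j.\tag{3.5}
$$

*Proof.* In Case H the $a_k$ are distinct elements of $\prod_{i\in Z_A}Q_i$, which gives the bound.

In Case F the final state on $Z_A$ depends only on $a_k$ and $\sigma$. Suppose it is the same for $k\ne l$. Then $(a_k,b_k,\sigma)$ and $(a_l,b_k,\sigma)$ end in the same state on the closed set $\mathrm{An}(v_A)\cup\mathrm{An}(v_B)$, which contains all sources and observers. A letter that separates the second word then separates the first. This is impossible because $a_k\sim b_k$.

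Now take a fooling set of maximum size, and fix $k$ and $j$. Continue a partner of $(a_k,b_k,\sigma)$ with

$$
\alpha_{t+1}=\beta_{t+1}=s_t^{-1}(s_t\alpha_t+e_j).
$$

This gives an active extension $(a^*,b^*,\sigma^+)$ with $a^*\sim b^*$, in which the second entry of $c_{AC}$ is $e_j$. For every $l$, take resting extensions $a_l^+,b_l^+$ under $\sigma^+$. They satisfy $a_l^+\sim b_{l'}^+$ if and only if $l=l'$.

We claim that $a^*\sim b_l^+$ for some $l$. Suppose not. By Proposition 3.6(2), the pairs $(a_l^+,b_l^+)$ and $(a^*,b^*)$ lie in $\nu+1$ different components. In Case F this already contradicts maximality.

In Case H these words have length 2, so we must shorten them. For each $l$, continue a partner of $(a_k,b_l,\sigma)$ with $\alpha_2=\beta_2=\beta_1$. This gives an extension $\tilde a_l$ of $a_k$ and a resting extension $\hat b_l$ of $b_l$, with $\tilde a_l\sim\hat b_l$. By (L2) and Proposition 3.6(3), these properties also hold under $\sigma^+$. Moreover $a_l^+\sim\hat b_l$, since both are resting and $a_l\sim b_l$. So $\tilde a_l$ lies in the component of $(a_l^+,b_l^+)$. By symmetry, so does some extension $\tilde b_l$ of $b_k$.

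The pairs $(\tilde a_l,\tilde b_l)$ and $(a^*,b^*)$ are thus edges in $\nu+1$ different components, and all of them begin with the letter $(a_k,b_k,\sigma)$. Delete that letter and take the state it reaches as the new base state. Deleting the first state of a partner gives a partner of the shortened word, so $\sim$ is preserved. We obtain a fooling set of length 1 and size $\nu+1$, a contradiction. This proves the claim.

Put $g_j(k)=l$. By (L1), a partner of $(a^*,b_l^+,\sigma^+)$ satisfies

$$
s_t\beta_t=s_t\beta_{t+1}=s_t\alpha_{t+1}=s_t\alpha_t+e_j.
$$

So (3.5) holds for one partner of $(a_k,b_l,\sigma)$. Continue that partner instead with $\gamma_{t+1}=\alpha_t$. In the resulting extension, the third entries of $c_{AC}$ and $c_{BC}$ are $0$ and $e_j$. By (P1), (3.5) then holds for all partners. ∎

**Proposition 3.8.** *The network model has size at least $p^{1/N}$.*

*Proof.* Take a fooling set of maximum size $\nu$, with its maps $g_1,g_2$. Consider any one-letter extension $\sigma^+$ and resting extensions $a_l^+,b_l^+$. In a partner of $(a_l^+,b_l^+,\sigma^+)$ the two names agree at times $t$ and $t+1$, so $c_{AC}=c_{BC}$. Write this common code as $(\tau_l,0,\xi_l)$. By (L1), every partner of $(a_l^+,b_{l'}^+,\sigma^+)$ satisfies

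$$
\tau(s_t\alpha_t)=\tau_l,\quad\tau(s_t\beta_t)=\tau_{l'},\quad\langle s_t\alpha_t-s_t\gamma_{t+1}\rangle=\xi_l,\quad\langle s_t\beta_t-s_t\gamma_{t+1}\rangle=\xi_{l'}.\tag{3.6}
$$

Fix one such choice of extensions to define the tiles $\tau_l$. By (3.5) and (3.6),

$$
(\tau_l,\tau_{g_j(l)})\in\mathcal C_j\quad\text{for all }l,j.\tag{3.7}
$$

Next we show that $g_1$ and $g_2$ commute. Given $k$, continue a partner of $(a_k,b_k,\sigma)$ with both names unchanged and $\gamma_{t+1}=\alpha_t$. Use the resulting $a_k^+,b_k^+,\sigma^+$, and extend the other words by (L3). Then $\xi_k=0$. By (3.5) and (3.6), $\xi_{g_j(l)}=\xi_l+e_j$ whenever $\xi_l$ and $\xi_l+e_j$ both lie in $\{0,1\}^2$. So $l=g_1g_2(k)$ and $l'=g_2g_1(k)$ satisfy $\xi_l=\xi_{l'}=(1,1)$. Then (3.6) gives $a_l\sim b_{l'}$, and hence $l=l'$.

Let $W\subseteq[1;\nu]$ be a minimal nonempty set invariant under both maps. Each $g_j(W)$ is also invariant, so both maps permute $W$. They generate a transitive abelian permutation group on $W$, and such a group has order $|W|$. For $k\in W$, the map $(i_1,i_2)\mapsto\tau_{g_1^{i_1}g_2^{i_2}(k)}$ is therefore well defined on $\mathbb Z_{|W|}^2$. By (3.7) it is a tiling. Thus $p\le|W|\le\nu\le(\max_i|Q_i|)^N$. ∎

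**Theorem 3.9.** *Suppose that either*

- *(F) $\mathcal G$ has a fork, or*
- *(H) $\mathcal G$ is connected and symmetric with $\mathrm{hyp}(\mathcal G)>5$.*

*Let $\varepsilon\in(0,1/4]$ and let $\Phi:\mathbb N\to\mathbb N$ be computable. Then there is a piecewise affine, globally Lipschitz network with graph $\mathcal G$, satisfying (A) and with dimensions depending only on $\mathcal G$, such that for some $m$:*

1. *it has a monolithic model with $m$ states and precision $\varepsilon$;*
2. *every model of precision $1/4$ that is order-preserving in case (F), or edge-preserving in case (H), has size greater than $\Phi(m)$.*

*Proof.* We may assume that $\Phi$ is positive and nondecreasing. Suppose that none of the networks $\Sigma^\tau$ has the stated properties. By Propositions 3.5 and 3.8, every tile system with a periodic tiling then has one of period at most $\Phi(m(\kappa))^N$. A finite search would decide whether a periodic tiling exists, contradicting [17]. ∎

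**Corollary 3.10.**

1. *Order preservation has computable cost on $\mathcal G$ if and only if $\mathcal G$ has no fork. In that case one can take $\Phi(m)=m^2$.*
2. *Let $\mathcal G$ be connected and symmetric, with no undirected cycle shorter than 24. Edge preservation has computable cost on $\mathcal G$ if and only if $\mathcal G$ is a tree.*

*Proof.* Sufficiency follows from Theorems 3.2 and 3.3. For necessity, given $K$, apply Theorem 3.9 with $\varepsilon=1/(4K)$.

In (2) we must check that a graph other than a tree satisfies (H). A shortest cycle, of length $\ell\ge24$, is isometric. Take its vertices at positions $0$, $6$, $\lfloor\ell/2\rfloor$ and $\lfloor\ell/2\rfloor+6$. They give $2\,\mathrm{hyp}(\mathcal G)\ge2\lfloor\ell/2\rfloor-(\ell-12)\ge11$. ∎

## 4. An academic example

Consider the six-vertex graph of the example in [5], with

$$
\mathcal E=\{(1,2),(2,3),(3,2),(4,5),(5,3),(5,4),(5,6)\}.
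$$

Its strongly connected components are $\{1\}$, $\{4,5\}$, $\{2,3\}$ and $\{6\}$. The statements below concern the class of networks on this graph, and not the particular dynamics chosen in [5].

*The original graph.* Vertices 3 and 6 are mutually unreachable and have the common ancestor 5. By Theorem 3.9, the size of the smallest order-preserving model has no computable bound in terms of the smallest monolithic one. This remains so when the monolithic model must be a million times more precise.

*One more edge.* Add the edge $(6,3)$ to the graph that the symbolic network must respect, leaving the plant unchanged. The fork disappears and the height becomes 3. By Theorem 3.2, any monolithic model with $m$ states and precision $\varepsilon$ now yields six local models with at most $m^2$ states each and precision $7\varepsilon$. Each reads only its ancestors in the enlarged graph.

*Two-way edges.* Alternatively, make every edge two-way. The result is the tree with edges $\{1,2\}$, $\{2,3\}$, $\{3,5\}$, $\{4,5\}$ and $\{5,6\}$. Theorem 3.3 gives local models of computably bounded size and precision $3\varepsilon$ that read only their neighbours in this tree.

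Two-way communication is not always enough. The four corners of a $7\times7$ grid give $2\,\mathrm{hyp}\ge24-12=12$, so edge preservation has no computable cost on that grid. Since the grid is strongly connected, order preservation on it needs only $m^2$ states per subsystem.

## 5. Conclusions

We compared networks of symbolic models with the best monolithic model, up to a graph-dependent factor in precision. For order-preserving models the worst-case cost is at most quadratic without a fork, and has no computable bound with one. For edge-preserving models on connected symmetric graphs, the cost is computable on dually chordal graphs, and has no computable bound when the hyperbolicity exceeds 5. The negative results hold under incremental stability and a small gain condition.

The classification of edge-preserving models is not complete. We have not settled symmetric graphs of hyperbolicity at most 5 that are not dually chordal, or general directed graphs without forks. We also do not know whether the tower in Theorem 3.3 is necessary.

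## 6. Appendix

### 6.1. Notation

We write $[1;n]=\{1,\dots,n\}$, $|X|$ for the cardinality of a set, and $\|\cdot\|$ for the infinity norm. The bracket $[\,\cdot\,]$ of a statement is 1 if the statement is true and 0 otherwise. For $J\subseteq\mathcal V$, $x_J=(x_j)_{j\in J}$. We write $\mathbb Z_p=\mathbb Z/p\mathbb Z$, $e_1=(1,0)$ and $e_2=(0,1)$. The image of $\alpha$ under a permutation $s$ is $s\alpha$.

### 6.2. Systems, composition and approximate equivalence

A *system* $(X,F,H)$ has a state set $X$, successor sets $F(x)\subseteq X$, and an output map $H:X\to\mathcal X$. We omit input labels because the bisimulation of [2, 5] does not compare them. A finite system can be made deterministic by labelling each transition with its target.

The network $\Sigma$ is identified with the system that has states $\mathcal X$, successors $\prod_if_i(x,\mathcal U_i)$ and the identity as output map. The *composition* of local models $(Q_i,F_i,H_i)$ has states $\prod_iQ_i$, successors $\prod_iF_i(q)$ and outputs $(H_i(q_i))_i$.

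A relation $\mathcal R\subseteq X\times X'$ is an *$\varepsilon$-bisimulation* between $(X,F,H)$ and $(X',F',H')$ if, for all $(x,x')\in\mathcal R$:

1. $\|H(x)-H'(x')\|\le\varepsilon$;
2. each element of $F(x)$ is related to an element of $F'(x')$;
3. each element of $F'(x')$ is related to an element of $F(x)$.

The systems are *$\varepsilon$-bisimilar* if some such relation is total on both sides, that is, every state of either system is related to a state of the other. Two facts follow directly from the definition.

**(B1)** If $S,S'$ are $\varepsilon$-bisimilar and $S',S''$ are $\varepsilon'$-bisimilar, then $S,S''$ are $(\varepsilon+\varepsilon')$-bisimilar, by composing the relations.

**(B2)** Let $D:X\to X'$ be onto, with $D(F(x))=F'(D(x))$ and $\|H(x)-H'(D(x))\|\le\varepsilon$ for all $x$. Then the graph of $D$ shows that the two systems are $\varepsilon$-bisimilar.
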